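# Safe Jobs First: A Short Proof of the Precedence Rule for Stochastic Single-Machine Tardiness Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof of the precedence theorem of Gutjahr, Hellmayr and Pflug is given. The theorem concerns expected weighted tardiness on one machine with independent processing times. It allows one job to be put ahead of another if its mean processing time and due date are no larger, its weight is no smaller, and its processing time is more concentrated in the Lorenz sense. We split the interchange of the two jobs into an interchange of their penalties and an interchange of their processing times, and each half requires a single inequality. Finite means suffice, in place of densities with compact supports. Three of the four assertions of the same authors' theorem on sampled lower bounds also receive a brief proof. The remaining one is false as stated, and we prove it for sample problems with an almost surely unique minimizer.

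**Keywords.** Stochastic scheduling, single-machine tardiness problem, precedence rule, Lorenz curve, interchange argument.

## 1 Introduction

In the *stochastic single machine total tardiness problem* (SSMTTP), jobs $1,\ldots,k$ have due dates $d_i$, weights $\gamma_i\ge 0$, and independent processing times $P_i\ge 0$ with finite means. An arrangement is a permutation $x$, fixed before processing starts, where $x(j)$ denotes the job in position $j$. Write

$$g_i(t)=\gamma_i\,[t-d_i]^+,\qquad T_j=P_{x(1)}+\ldots+P_{x(j)}$$

for the *penalty* of finishing job $i$ at time $t$ and for the $j$th completion time under $x$. The quantity to be minimized is

$$F(x)=\mathbf E\sum_{j=1}^k g_{x(j)}(T_j). \tag{1}$$

Gutjahr, Hellmayr and Pflug [5] solve this problem by stochastic branch-and-bound. Their main structural result, Theorem 5.1 of [5], is a precedence rule by which, other things being equal, a job of predictable duration goes before a job of less predictable duration. The only proof of the rule in this form known to us is the original one. It has two parts:

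- Lorenz curves are converted into inequalities for convex functions, using discrete approximation, a theorem on majorization and a passage to the limit.
- The costs of the two arrangements are expanded, and their difference is bounded by a series of estimates, with a case distinction, for the terms belonging to the two exchanged jobs.

We replace the first part by a direct calculation with quantiles. For the second, we insert between the two costs a hybrid, which charges the penalties of one arrangement at the completion times of the other. Due dates and weights are then compared only in one inequality, and distributions only in the other. No lemma of [5] and no theorem on stochastic orders is used.

Both ingredients have precedents. For deterministic processing times, the rule is due to Emmons [3] in the unweighted case. Rinnooy Kan, Lageweg and Lenstra [13] treat general penalties, and the idea of using the monotonicity of the difference of two penalties is taken from that line of work. The closest stochastic interchange arguments known to us are those of Righter and Shanthikumar [12] (see also Pinedo [10]), for job-dependent costs under the likelihood ratio, hazard rate and usual stochastic orders. These orders never compare two different distributions with the same mean, which is the typical situation for "safe" and "unsafe" jobs. Related results are found in Chang and Yao [2] and in Huang and Weiss [6]. The connection between Lorenz curves and convex comparisons is classical (Atkinson [1]; see also [11]). Our calculation is the easy direction of the duality between integrated quantile functions and integrated distribution functions (cf. [4]). The contribution of this note is the short derivation of the full rule from these elements.

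Section 2 contains the one lemma we need, and section 3 proves the precedence rule. Section 4, which is independent of both, deals with the other theorem proved in [5], on lower bounds obtained by sampling.

## 2 Concentrated Processing Times

The quantile function of a random variable $Y$ is $Q_Y(u)=\inf\{t\mid \mathbb P(Y\le t)\ge u\}$, $0<u<1$. For $U$ uniform on $(0,1)$, the variable $Q_Y(U)$ is distributed as $Y$. The *Lorenz curve* of a nonnegative $Y$ with $0<\mathbf E(Y)<\infty$ is

$$L_Y(p)=\frac1{\mathbf E(Y)}\int_0^p Q_Y(u)\,du\qquad(0\le p\le 1).$$

If $Y$ has a density, this agrees with the formula in [5]. The following notion is Definition 5.1 of [5].

**Definition 2.1.** $P_1$ is *more concentrated* than $P_2$ if there is a $c>0$ such that

$$L_{P_1-\mathbf E(P_1)+c}(p)\ \ge\ L_{P_2-\mathbf E(P_2)+c}(p)\qquad\text{for all } p\in[0,1].$$

**Lemma 2.1.** If $\mathbf E(P_1)\le \mathbf E(P_2)$ and $P_1$ is more concentrated than $P_2$, then

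$$\mathbf E[P_1-t]^+\le \mathbf E[P_2-t]^+\qquad\text{for all real } t. \tag{2}$$

**Proof.** Let $Q_i=Q_{P_i}$. The variable $P_i-\mathbf E(P_i)+c$ has mean $c$ and quantile function $Q_i-\mathbf E(P_i)+c$, so $c$ times one minus its Lorenz curve equals $\int_p^1 (Q_i-\mathbf E(P_i)+c)\,du$. The hypotheses therefore give, for all $p$,

$$\int_p^1 (Q_2-Q_1)\,du\ \ge\ (1-p)\,(\mathbf E(P_2)-\mathbf E(P_1))\ \ge\ 0.$$

Choose $p=\mathbb P(P_1\le t)$. Then $Q_1(u)>t$ exactly when $u>p$, and hence

$$\mathbf E[P_1-t]^+=\int_p^1(Q_1-t)\,du\ \le\ \int_p^1(Q_2-t)\,du\ \le\ \int_0^1[Q_2-t]^+du=\mathbf E[P_2-t]^+.\qquad\square$$

## 3 Safe Jobs First

We can now prove Theorem 5.1 of [5], without its assumptions on densities and supports.

**Theorem 3.1.** In the SSMTTP, let $\mathbf E(P_1)\le\mathbf E(P_2)$, $d_1\le d_2$ and $\gamma_1\ge\gamma_2$, and let $P_1$ be more concentrated than $P_2$. Let $x$ have jobs 1 and 2 in positions $j_1<j_2$, respectively, and let $x'$ result from $x$ by exchanging these two jobs. Then $F(x)\le F(x')$. In particular, job 1 precedes job 2 in some optimal arrangement.

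**Proof.** Let $T_j$ and $T'_j$ be the completion times under $x$ and $x'$. We show that

$$F(x)=\mathbf E\sum_j g_{x(j)}(T_j)\ \overset{\text{(a)}}{\le}\ \mathbf E\sum_j g_{x'(j)}(T_j)\ \overset{\text{(b)}}{\le}\ \mathbf E\sum_j g_{x'(j)}(T'_j)=F(x'). \tag{3}$$

(a) *Exchange of the penalties.* The second sum exceeds the first by $h(T_{j_2})-h(T_{j_1})$, where $h=g_1-g_2$. This is nonnegative, because $T_{j_2}\ge T_{j_1}$ and the continuous, piecewise linear function $h$ has the nonnegative slopes $0$, $\gamma_1$ and $\gamma_1-\gamma_2$.

(b) *Exchange of the processing times.* This inequality holds term by term. We have $T_j=T'_j$ unless $j_1\le j<j_2$. For such $j$, $T_j=R+P_1$ and $T'_j=R+P_2$, where $R$ is a sum of processing times of other jobs and is thus independent of $P_1$ and $P_2$. Condition on $R$, apply (2) with $t=d_{x'(j)}-R$, and multiply by $\gamma_{x'(j)}\ge0$.

Finally, if job 2 precedes job 1 in an optimal arrangement, exchanging them gives another optimal arrangement by (3). $\square$

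**Corollary ("Safe jobs first").** If two jobs agree in mean processing time, due date and weight, and one of them has the more concentrated processing time, then some optimal arrangement puts that job ahead of the other.

**Remark.** The distributions of $P_1$ and $P_2$ enter the proof only through (2). No weaker condition can give $F(x)\le F(x')$ for every choice of the other jobs. To see this, add a third job with $P_3=1$ and $d_3=t+1$, and take $x=(1,3,2)$, $x'=(2,3,1)$. Then $F(x')-F(x)$ is the sum of

$$\gamma_3\,\big(\mathbf E[P_2-t]^+-\mathbf E[P_1-t]^+\big)$$

and a term that does not depend on $\gamma_3$. If (2) fails at $t$, this sum is negative for large $\gamma_3$.

## 4 Lower Bounds by Inner Sampling

Let $\mathcal Y$ be a finite nonempty set, and let the cost $f(x,\omega)$ be integrable in $\omega$ for each $x\in\mathcal Y$. In this section, $F(x)=\mathbf E f(x,\omega)$ and $F^*=\min_{x\in\mathcal Y}F(x)$. For independent copies $\omega_1,\omega_2,\ldots$ of $\omega$ and a probability vector $\alpha=(\alpha_1,\ldots,\alpha_n)$, set

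$$\bar f_n(x)=\frac1n\sum_{i=1}^n f(x,\omega_i),\qquad G_n=\mathbf E\min_{x\in\mathcal Y}\bar f_n(x),\qquad G_n^{(\alpha)}=\mathbf E\min_{x\in\mathcal Y}\sum_{i=1}^n\alpha_i f(x,\omega_i).$$

The items below are numbered as in Theorem 4.1 of [5]. Item (iii) carries a uniqueness assumption that is absent there, and the example after the proof shows that it cannot simply be dropped. Item (i) also appears in [7] and [9]. The symmetrization used for (iv) is classical [8] and underlies the proof in [5] as well. We save some work by deducing the monotonicity in (i) from it.

**Theorem 4.1.**

(i) $G_n\le G_{n+1}\le F^*$ for all $n\ge 1$.

(ii) $G_n\to F^*$ as $n\to\infty$.

(iii) If, for some $n$, $G_n=G_{n+1}$ *and $\bar f_n$ has almost surely a unique minimizer*, then $G_m=F^*$ for all $m\ge n$.

(iv) $G_n^{(\alpha)}\le G_n$ for every probability vector $\alpha$.

**Proof.**

(iv) The $n$ cyclic shifts of $\alpha$ average to $(1/n,\ldots,1/n)$. Reading the indices of $\alpha$ modulo $n$, we get

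$$\min_x\bar f_n(x)\ \ge\ \frac1n\sum_{s=1}^n\min_x\sum_{i=1}^n\alpha_{i+s}f(x,\omega_i).$$

Each of the $n$ minima on the right has expectation $G_n^{(\alpha)}$.

(i), (ii) Applying (iv) to the $n+1$ weights $(1/n,\ldots,1/n,0)$ gives $G_n\le G_{n+1}$. If $x^*$ minimizes $F$, then

$$F^*-\sum_{x\in\mathcal Y}|\bar f_n(x)-F(x)|\ \le\ \min_x \bar f_n(x)\ \le\ \bar f_n(x^*).$$

Take expectations. The right side becomes $F^*$, and the left side tends to $F^*$ by the law of large numbers in $L^1$.

(iii) Let $X(\omega_1,\ldots,\omega_n)$ be the minimizer of $\bar f_n$, and let $y$ be the first minimizer of $\bar f_{n+1}$ in a fixed ordering of $\mathcal Y$. The function $\bar f_{n+1}$ is the mean of the $n+1$ sample averages that omit one $\omega_i$. The amounts by which these averages, evaluated at $y$, exceed their respective minima are nonnegative, and their sum has expectation $(n+1)(G_{n+1}-G_n)=0$. Thus $y$ minimizes all of them almost surely, and uniqueness gives

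$$X(\omega_1,\ldots,\omega_n)=X(\omega_2,\ldots,\omega_{n+1})\quad\text{a.s.}$$

Applying this $n$ times with shifted indices yields $X(\omega_1,\ldots,\omega_n)=X(\omega_{n+1},\ldots,\omega_{2n})$ a.s. The two sides are independent, so they are almost surely equal to a constant $x_0$. Hence $G_n=F(x_0)\ge F^*$, and (i) completes the proof. $\square$

**Example.** Consider the SSMTTP with two jobs, $d_1=d_2=0$, $\gamma_1=\gamma_2=1$, $P_1=2$ and $P_2=2+\varepsilon$, where $\varepsilon=\pm1$ with equal probabilities. The two arrangements cost $6+\varepsilon$ and $6+2\varepsilon$, so $F^*=6$. If $\bar\varepsilon_n$ is the mean of $n$ independent copies of $\varepsilon$, then

$$G_n=6+\mathbf E\min(\bar\varepsilon_n,2\bar\varepsilon_n)=6-\tfrac12\,\mathbf E|\bar\varepsilon_n|.$$

Since $\mathbf E|\bar\varepsilon_2|=\mathbf E|\bar\varepsilon_3|=\tfrac12$, we obtain $G_2=G_3=23/4<F^*$. So Theorem 4.1(iii) of [5] is false as stated. Its proof integrates the cost of a minimizer that depends on the sample as though that minimizer were fixed. The validity of the bounds $G_n$ and the precedence rule are unaffected.

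## 5 Conclusion

The precedence theorem of [5] reduces to the chain (3). The first inequality holds for every realization of the processing times, and the second holds for every position in the arrangement. The Lorenz hypothesis is needed only to supply (2), for which finite means are enough. Of the assertions on sampled lower bounds, three follow from one averaging inequality and the law of large numbers. The assertion that two equal consecutive bounds are exact fails in general, but holds when the smaller of the two sample problems has almost surely a unique minimizer.
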